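\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\hh}{\widehat{\boldsymbol h}}
\newcommand{\hY}{\widehat{\boldsymbol Y}}
\newcommand{\hZ}{\widehat{\boldsymbol Z}}
\newcommand{\va}{{\boldsymbol a}}
\newcommand{\vb}{{\boldsymbol b}}
\newcommand{\vd}{{\boldsymbol d}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\vw}{{\boldsymbol w}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vB}{{\boldsymbol B}}
\newcommand{\vD}{{\boldsymbol D}}
\newcommand{\vF}{{\boldsymbol F}}
\newcommand{\vH}{{\boldsymbol H}}
\newcommand{\vI}{{\boldsymbol I}}
\newcommand{\vN}{{\boldsymbol N}}
\newcommand{\vS}{{\boldsymbol S}}
\newcommand{\vT}{{\boldsymbol T}}
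\newcommand{\vW}{{\boldsymbol W}}
\newcommand{\vX}{{\boldsymbol X}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Stable recovery for blind deconvolution with random masks]
{A Short Proof of Stable Recovery for Blind Deconvolution with Random Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Xia showed that least squares over a nuclear norm ball stably recovers a kernel
and a signal of length $n$ from noisy convolutions of the kernel with $L$ randomly
masked copies of the signal. Their proof rests on a dual certificate built by the
golfing scheme. We give a short, self-contained proof that needs no such construction.
It compares the components of the error one frequency at a time, using a weighted
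$\ell_1$ lower bound that follows from convex concentration. The proof covers all
bounded, centered, unit-variance mask distributions. It needs only
$L\gtrsim\nu^2\mu\log^2n$ masks, where $\nu$ bounds the mask entries and $\mu$ is the
coherence of the kernel, and it lowers the noise amplification from $\sqrt n$ to
$\nu\sqrt{n/L}$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem Setup}
In blind deconvolution with coded masks, a kernel $\bs h\in\CC^n$ and a signal
$\vx\in\CC^n$ are both unknown, and one observes
\begin{equation}\label{eq:model}
\bs y_l=\bs h\circledast(\vd_l\odot\vx)+\bs z_l,\qquad l=1,\dots,L.
\end{equation}
Here $\circledast$ is circular convolution, $\odot$ is the entrywise product, the masks
$\vd_l\in\CC^n$ are known, and the noise vectors $\bs z_l$ are arbitrary. We use the
mask model of Li and Xia \cite{LX}, which includes random signs and uniformly random
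phases.

\begin{defn}\label{def:mask}
The vectors $\vd_1,\dots,\vd_L$ are \emph{random masks with parameter $\nu\ge1$} if their
entries are independent copies of a complex random variable $g$ with $|g|\le\nu$,
$\EE g=0$ and $\EE|g|^2=1$.
\end{defn}

Let $\vF$ be the unnormalized discrete Fourier matrix, $\hh=\vF\bs h$, and
$\vD_g=[\vd_1,\dots,\vd_L]$. Put $\hY=L^{-1/2}\vF[\bs y_1,\dots,\bs y_L]$ and
$\hZ=L^{-1/2}\vF[\bs z_1,\dots,\bs z_L]$. Then \eqref{eq:model} is linear in $\hh\vx^T$:
\begin{equation}\label{eq:lift}
\hY=\A(\hh\vx^T)+\hZ,\qquad \A(\vX):=\frac1{\sqrt L}(\vF\odot\vX)\vD_g .
\end{equation}
We normalize $\|\hh\|_2=\|\vx\|_2=1$ and study the estimator
\begin{equation}\label{eq:cls}
\min_{\vX\in\CC^{n\times n}}\ \|\hY-\A(\vX)\|_F
\qquad\text{subject to}\qquad\|\vX\|_*\le\|\hh\vx^T\|_*=1 .
\end{equation}
The number of masks it needs depends on the coherence
\[
\mu:=\|\hh\|_\infty^2/\|\bs h\|_2^2=n\|\hh\|_\infty^2\in[1,n].
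\]

The main theorem of Li and Xia \cite[Theorem 2.1]{LX} states that if
\begin{equation}\label{eq:LX}
L\gtrsim C_\nu\,\mu\log^2n\,\log(n/\mu)\,\log\log n
\qquad\text{and}\qquad n\ge\max\{16C^2\nu^4,1\}L,
\end{equation}
then the solution $\vX^\#$ of \eqref{eq:cls} obeys
$\|\vX^\#-\hh\vx^T\|_F\lesssim\sqrt n\,\|\hZ\|_F$ with probability at least
$1-C_1/n-\exp(-n/(4C^2\nu^4))$. The constants $C,C_1$ are absolute, and $C_\nu$ depends
on $\nu$. We ask whether this theorem can be read off directly from \eqref{eq:lift},
using only textbook concentration inequalities.

\subsection{Related Works}

\subsubsection{Blind Deconvolution}
The lifted convex approach is due to Ahmed, Recht and Romberg \cite{ARR}. Tang and Recht
\cite{TR} and Bahmani and Romberg \cite{BR} obtained noiseless guarantees for random
masks. The proof in \cite{BR} establishes a near isometry on the tangent space at
$\hh\vx^T$ and builds a dual certificate by the golfing scheme of Gross \cite{Gross}.
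The tangential error of the certificate must be as small as $1/\|\A\|\approx\sqrt{L/n}$,
so it is corrected repeatedly with fresh batches of masks.

Li and Xia \cite{LX} state both ingredients for the masks of Definition \ref{def:mask}
and refer to \cite{BR} for the arguments. They then split the error along the null space
of $\A$ and its complement, and estimate both extreme singular values of $\vD_g$. We
know of no other proof of their theorem. For the subspace model of \cite{ARR}, Krahmer
and St\"oger \cite{KS} analyzed stability through the descent cone of the nuclear norm.
Step 1 of our proof is their description of that cone, which we rederive.

\subsubsection{Phase Retrieval and Randomized Transforms}
For phase retrieval with independent Gaussian measurements, $\ell_1$ isometry bounds make
a certificate of constant accuracy sufficient \cite{CSV,CL}. Our argument follows this
principle. With masks, however, the measurements are dependent, and the analyses of coded
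diffraction in \cite{CLS,HL} use golfing. Cai, Jin, Wu and Xia \cite{CJWX} recently
proved stability for coded diffraction by bounding the energy on small sets of
measurements and then closing two inequalities, much as we do in Step 2. Their proof uses
suprema of chaos processes as well as a golfing certificate.

The closest relative of our $\ell_1$ bound is the uniform approximation theorem of
Cherapanamjeri and Nelson \cite{CN} for Hadamard transforms with Gaussian diagonals. The
observation that a randomized transform concentrates better on a flatter vector is used
there, and was combined with Talagrand's inequality by Ailon and Liberty \cite{AL}. Our
proof does not invoke any result from these works.

\subsection{Our Contributions}
We prove the theorem of Li and Xia under weaker hypotheses and with a smaller error. The
only outside results used are the inequalities of Hoeffding and Talagrand and the matrix
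Bernstein inequality. There is no iteration, no splitting of the masks into batches, and
no decomposition along the null space of $\A$.

The simplification comes from measuring a residual by the sum of its row norms, with
weights $|\widehat h_k|$. In this weighted norm $\A$ is bounded by an absolute constant
on the nuclear norm ball. The large factor $\|\A\|$, which forces the golfing iteration,
therefore appears only in the final error bound. In exchange we need a lower bound in the
same norm. This is Lemma \ref{lem:l1}, which takes one union bound over flat vectors.

The lower bound and the sparse recovery results of \cite{LX} are separate statements, and
we do not reprove them.

\subsection{Notations and Definitions}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and
nuclear norms. Inner products are $\langle\va,\vb\rangle=\va^*\vb$ and
$\langle\vX,\bs Y\rangle=\operatorname{Tr}(\vX^*\bs Y)$. We set $t_+=\max\{t,0\}$ and
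$\vD_l=\diag(\vd_l)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. All
we use about $\vF$ is that $|F_{kj}|=1$ and $\|\vF\|=\sqrt n$. In particular,
\begin{equation}\label{eq:hF}
\|\diag(\hh)\vF\|\le\sqrt\mu .
\end{equation}

Let $\bs f_k^T$ be the $k$-th row of $\vF$, and define
\[
p_k:=|\widehat h_k|^2,\qquad
\vB_k:=\frac1{\sqrt L}\vD_g^T\diag(\bs f_k)\in\CC^{L\times n},\qquad k=1,\dots,n .
\]
Then $\sum_kp_k=1$, the $l$-th entry of $\vB_k\vv$ is $L^{-1/2}(\vF\vD_l\vv)_k$, and the
$k$-th row of $\A(\va\vv^T)$ is $a_k(\vB_k\vv)^T$. Definition \ref{def:mask} gives
\begin{equation}\label{eq:iso}
\EE\Big[\overline{(\vF\vD_l\vw)_k}\,(\vF\vD_l\vv)_k\Big]=\langle\vw,\vv\rangle
\qquad\text{for all fixed }\vv,\vw\in\CC^n .
\end{equation}

\subsection{Organization}
Section \ref{sec:main} states the theorem and compares it with that of \cite{LX}.
Section \ref{sec:proof} deduces it from three lemmas, which are proved in Sections
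\ref{sec:fixed}--\ref{sec:l1}.

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $n\ge3$, fix unit
vectors $\hh,\vx\in\CC^n$, and let $\vd_1,\dots,\vd_L$ be random masks with parameter
$\nu$, where
\begin{equation}\label{eq:L}
C_0\,\nu^2\mu\log^2n\le L\le n .
\end{equation}
Then, with probability at least $1-7/n$, for every $\hZ\in\CC^{n\times L}$ and every
minimizer $\vX^\#$ of \eqref{eq:cls},
\begin{equation}\label{eq:main}
\|\vX^\#-\hh\vx^T\|_F\le200\,\frac{\|\vD_g\|}{\sqrt L}\,\|\hZ\|_F
\le250\sqrt n\,\|\hZ\|_F .
\end{equation}
\end{thm}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 2.1]{LX}, because \eqref{eq:LX} implies
\eqref{eq:L} when $C_\nu$ is a large multiple of $\nu^2$. For $\mu\le n/2$ this holds
with \eqref{eq:LX} exactly as printed. For larger $\mu$, the factor $\log(n/\mu)$ is to
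be read as $\log(en/\mu)$, as in its source \cite[Theorem 2]{BR}.

Some such reading is necessary, since at $\mu=n$ the printed condition allows $L=1$. Take
$\hh=\vx=\bs e_1$, the first coordinate vector, with one Rademacher mask and no noise.
Then $n^{-1}d_{1,1}\bs e_1\vd_1^T$ fits the data and has nuclear norm $n^{-1/2}$, so
\eqref{eq:cls} always has a minimizer other than $\hh\vx^T$.
\end{remark}

\begin{remark}
The standard norm bound for matrices with independent centered bounded entries
\cite[Theorem 4.4.5]{Ver}, applied to real and imaginary parts, gives
$\|\vD_g\|\lesssim\nu\sqrt n$ with probability at least $1-4e^{-n}$. The first
inequality in \eqref{eq:main} then reads
\[
\|\vX^\#-\hh\vx^T\|_F\lesssim\nu\sqrt{n/L}\,\|\hZ\|_F .
\]
By \eqref{eq:L}, this factor is $O(\sqrt{n/\mu}/\log n)$. For fixed $\nu$ it is thus
within $O(\log^2n)$ of the lower bound stated in \cite[Theorem 2.2]{LX}, with no further
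loss in $\mu$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

From now on the hypotheses of Theorem \ref{thm:main} are in force, $C_0$ is sufficiently
large, and
\[
K:=32\sqrt{\log n},\qquad\delta:=\frac1{40K}.
\]
We need three lemmas. The first two are routine concentration estimates; for Rademacher
masks, a bound like \eqref{eq:l2} appears in \cite{BR2}. The third takes the place of the
golfing scheme.

\begin{lem}\label{lem:fixed}
For each fixed unit vector $\vw\in\CC^n$, with probability at least $1-1/n$,
\begin{equation}\label{eq:fixed}
\tfrac12\le\|\vB_k\vw\|_2\le2\qquad\text{for all }k .
\end{equation}
\end{lem}
\begin{proof}
See Section \ref{sec:fixed}.
\end{proof}

\begin{lem}\label{lem:l2}
With probability at least $1-1/n$,
\begin{equation}\label{eq:l2}
\tfrac12\|\vv\|_2^2\le\sum_kp_k\|\vB_k\vv\|_2^2\le\tfrac32\|\vv\|_2^2
\qquad\text{for all }\vv\in\CC^n .
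\end{equation}
With probability at least $1-3/n$,
\begin{equation}\label{eq:cross}
\sum_kp_k|\langle\vB_k\vx,\vB_k\vv\rangle|^2\le\delta^2\|\vv\|_2^2
\qquad\text{for all }\vv\perp\vx .
\end{equation}
\end{lem}
\begin{proof}
See Section \ref{sec:l2}.
\end{proof}

\begin{lem}\label{lem:l1}
With probability at least $1-2/n$,
\begin{equation}\label{eq:l1}
\|\vv\|_2\le K\sum_kp_k\|\vB_k\vv\|_2\qquad\text{for all }\vv\in\CC^n .
\end{equation}
\end{lem}
\begin{proof}
See Section \ref{sec:l1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With probability at least $1-7/n$, \eqref{eq:fixed} holds for $\vw=\vx$ and
\eqref{eq:l2}--\eqref{eq:l1} hold. The rest of the proof is deterministic.

Let $\vH=\vX^\#-\hh\vx^T$ and $\eta=\|\A(\vH)\|_F$. Since $\hh\vx^T$ is feasible,
$\eta\le\|\A(\vX^\#)-\hY\|_F+\|\hZ\|_F\le2\|\hZ\|_F$. Decompose
\[
\vH=\vu\vx^T+\hh\vv^T+\vN ,
\]
where $\vu=\vH\overline\vx$, $\vv^T=\hh^*\vH(\vI-\overline\vx\vx^T)$ and
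$\vN=(\vI-\hh\hh^*)\vH(\vI-\overline\vx\vx^T)$. Take a singular value decomposition
$\vN=\sum_j\sigma_j\va_j\vb_j^T$ with $\sigma_j>0$. Then $\vv\perp\vx$, $\vb_j\perp\vx$
and $\va_j\perp\hh$. If $\bs r_k^T$ is the $k$-th row of $\A(\vH)$, then
$\sum_k\|\bs r_k\|_2^2=\eta^2$ and
\begin{equation}\label{eq:row}
\bs r_k=u_k\vB_k\vx+\widehat h_k\vB_k\vv+\sum_j\sigma_ja_{j,k}\vB_k\vb_j .
\end{equation}
The quantity to control is $U:=\sum_k|\widehat h_k||u_k|$.

\medskip\noindent\textbf{Step 1: Show that $\|\vN\|_*\le U$.}
The matrix $\bs Q=\hh\vx^T+\sum_j\va_j\vb_j^T$ has operator norm one. Hence
\[
1\ge\|\vX^\#\|_*\ge\operatorname{Re}\langle\bs Q,\vX^\#\rangle
=1+\operatorname{Re}\langle\hh,\vu\rangle+\|\vN\|_*\ge1-U+\|\vN\|_* .
\]

\medskip\noindent\textbf{Step 2: Show that $U\le17\eta$.}
We use \eqref{eq:row} twice. First we take its inner product with $\vB_k\vx$ and isolate
the first term on the right. Then we isolate the second term and take norms. By
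\eqref{eq:fixed}, this gives
\begin{align*}
\tfrac14|u_k|&\le2\|\bs r_k\|_2+|\widehat h_k|\,|\langle\vB_k\vx,\vB_k\vv\rangle|
+\sum_j\sigma_j|a_{j,k}|\,|\langle\vB_k\vx,\vB_k\vb_j\rangle|,\\
|\widehat h_k|\,\|\vB_k\vv\|_2&\le\|\bs r_k\|_2+2|u_k|
+\sum_j\sigma_j|a_{j,k}|\,\|\vB_k\vb_j\|_2 .
\end{align*}
Multiply both lines by $|\widehat h_k|$, sum over $k$, and apply Cauchy--Schwarz in $k$,
recalling that $\hh$, $\va_j$ and $\vb_j$ are unit vectors. Use \eqref{eq:cross} in the
first line, and \eqref{eq:l1} and \eqref{eq:l2} in the second. The result is
\[
\tfrac14U\le2\eta+\delta\|\vv\|_2+\delta\|\vN\|_*,\qquad
K^{-1}\|\vv\|_2\le\eta+2U+2\|\vN\|_* .
\]
Insert the second inequality into the first, and use Step 1 and $K\ge1$:
\[
\tfrac14U\le2\eta+\delta K(\eta+5U)=\big(2+\tfrac1{40}\big)\eta+\tfrac18U .
\]
Thus $\|\vN\|_F\le\|\vN\|_*\le U\le17\eta$.

\medskip\noindent\textbf{Step 3: Estimate $\|\vH\|_F$.}
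Expanding the square and using \eqref{eq:fixed}--\eqref{eq:cross}, we get
\begin{align*}
\|\A(\vH-\vN)\|_F^2&=\sum_k\|u_k\vB_k\vx+\widehat h_k\vB_k\vv\|_2^2
\ge\tfrac14\|\vu\|_2^2+\tfrac12\|\vv\|_2^2-2\delta\|\vu\|_2\|\vv\|_2\\
&\ge\tfrac19\big(\|\vu\|_2^2+\|\vv\|_2^2\big)=\tfrac19\|\vH-\vN\|_F^2 .
\end{align*}
Let $\kappa=\|\vD_g\|/\sqrt L$, which equals $\|\vB_k\|$ for every $k$. Then
$\|\A(\vN)\|_F\le\kappa\|\vN\|_F$, and $\kappa\ge1/2$ by \eqref{eq:fixed}. Therefore
\[
\|\vH\|_F\le3\big(\eta+\kappa\|\vN\|_F\big)+\|\vN\|_F
\le(20+51\kappa)\eta\le200\,\kappa\,\|\hZ\|_F .
\]
Finally, summing \eqref{eq:l2} over the coordinate vectors gives
$\kappa^2\le\sum_kp_k\|\vB_k\|_F^2\le\frac32n$. This proves \eqref{eq:main}.
\end{proof}

\section{Proof of Lemma \ref{lem:fixed}}\label{sec:fixed}

We use Talagrand's inequality \cite{Tal} in the following form, always with the $nL$
entries of $\vD_g$ as the variables.

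\begin{thm}[{\cite[Theorem 2.1.13]{Tao}}]\label{thm:tal}
Let $\boldsymbol\xi\in\CC^m$ have independent entries of modulus at most $\nu$. Let
$f:\CC^m\to\mathbb R$ be convex and $\lambda$-Lipschitz for the Euclidean norm, and let
$M$ be a median of $f(\boldsymbol\xi)$. Then, for absolute constants $C,c>0$ and all
$t>0$,
\[
\PP\{|f(\boldsymbol\xi)-M|\ge t\}\le C\exp\Big(-\frac{ct^2}{\nu^2\lambda^2}\Big).
\]
\end{thm}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Fix $k$. As a function of $\vD_g$, the quantity
$f=\|\vB_k\vw\|_2=L^{-1/2}\|\vD_g^T(\bs f_k\odot\vw)\|_2$ is convex and
$L^{-1/2}$-Lipschitz. By \eqref{eq:iso}, $\EE f^2=1$. Integrating the tail bound of
Theorem \ref{thm:tal} gives
\[
|1-M|\le(\EE|f-M|^2)^{1/2}\lesssim\nu/\sqrt L,
\]
so $|1-M|\le1/4$ by \eqref{eq:L}. Hence
$\PP\{|f-1|>1/2\}\le C\exp(-cL/(16\nu^2))\le n^{-2}$. A union bound over $k$ finishes the
proof.
\end{proof}

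\section{Proof of Lemma \ref{lem:l2}}\label{sec:l2}

The next statement is the matrix Bernstein inequality applied to $\vS_l-\EE\vS$.
Centering at most doubles the norm bound and does not increase either second moment.

\begin{thm}[{\cite[Theorem 1.6]{Tropp}}]\label{thm:bern}
Let $\vS_1,\dots,\vS_L$ be independent copies of a random $n\times n$ matrix $\vS$ with
$\|\vS\|\le\rho$, $\|\EE\vS\vS^*\|\le\sigma^2$ and $\|\EE\vS^*\vS\|\le\sigma^2$. Then, for
all $t>0$,
\[
\PP\Big\{\Big\|\frac1L\sum_l\vS_l-\EE\vS\Big\|\ge t\Big\}
\le2n\exp\Big(-\frac{Lt^2/2}{\sigma^2+2\rho t/3}\Big).
\]
\end{thm}

We also need two scalar facts. For a fixed unit vector $\vv$, the sum
$\zeta=(\vF\vD_l\vv)_k=\sum_jF_{kj}v_jd_{l,j}$ satisfies
\begin{equation}\label{eq:scalar}
\PP\{|\zeta|>\nu t\}\le4e^{-t^2/4}\quad(t>0),\qquad\EE|\zeta|^4\le3\nu^2 .
\end{equation}
The first is Hoeffding's inequality \cite{Hoe} for the real and imaginary parts. For the
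second, expand the fourth power. Terms in which some index occurs only once have mean
zero. The others contribute at most
$\EE|g|^4\sum_j|v_j|^4+3\sum_{i\ne j}|v_i|^2|v_j|^2$, and $\EE|g|^4\le\nu^2$.

\begin{proof}[Proof of Lemma \ref{lem:l2}]
Let $\vT_l=\diag(\hh)\vF\vD_l$. By \eqref{eq:hF} and \eqref{eq:iso},
$\|\vT_l\|^2\le\nu^2\mu$ and $\EE\vT_l^*\vT_l=\vI$.

\medskip\noindent\textbf{Step 1: Prove \eqref{eq:l2}.}
We have $\sum_kp_k\|\vB_k\vv\|_2^2=\frac1L\sum_l\|\vT_l\vv\|_2^2$. The matrices
$\vS_l=\vT_l^*\vT_l$ satisfy $\vS_l^2\preceq\nu^2\mu\,\vS_l$, so Theorem \ref{thm:bern}
applies with $\rho=\sigma^2=\nu^2\mu$. With $t=1/2$, it shows that \eqref{eq:l2} fails
with probability at most $2n\exp(-3L/(32\nu^2\mu))\le1/n$.

\medskip\noindent\textbf{Step 2: Prove \eqref{eq:cross}.}
Let $\vW_l=\diag(\vF\vD_l\vx)^*\,\vT_l$. The $k$-th entry of $\frac1L\sum_l\vW_l\vv$ is
$\widehat h_k\langle\vB_k\vx,\vB_k\vv\rangle$. By \eqref{eq:iso}, $\EE\vW_l=\hh\vx^*$,
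which annihilates every $\vv\perp\vx$. It therefore suffices to show that
\begin{equation}\label{eq:W}
\Big\|\frac1L\sum_l\vW_l-\EE\vW_1\Big\|\le\delta .
\end{equation}
From $\vT_l\vT_l^*\preceq\nu^2\mu\vI$ and \eqref{eq:iso} we get
$\EE\vW_l\vW_l^*\preceq\nu^2\mu\vI$. For any unit vector $\vv$, Cauchy--Schwarz and
\eqref{eq:scalar} give
\begin{equation}\label{eq:var}
\EE\|\vW_l\vv\|_2^2=\sum_kp_k\,\EE\big[|(\vF\vD_l\vx)_k|^2|(\vF\vD_l\vv)_k|^2\big]
\le3\nu^2 .
\end{equation}

We truncate, as in \cite{CLS}. Let $\vW_l'=\vW_l$ if
$\|\vF\vD_l\vx\|_\infty\le4\nu\sqrt{\log n}$, and $\vW_l'=\bs 0$ otherwise. By
\eqref{eq:scalar}, the second case has probability at most $4n^{-3}$. So Cauchy--Schwarz
and \eqref{eq:var} yield
\[
\|\EE\vW_l-\EE\vW_l'\|\le(3\nu^2\cdot4n^{-3})^{1/2}\le4/n\le\delta/2,
\]
where we used $n\ge C_0\nu^2\log^2n$. Truncation does not increase either second moment,
so Theorem \ref{thm:bern} applies to $\vW_l'$ with $\rho=4\nu^2\sqrt{\mu\log n}$ and
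$\sigma^2=3\nu^2\mu$. Take $t=\delta/2$, for which $2\rho t/3\le\nu^2\mu$. Adding the
probability that $\vW_l'\ne\vW_l$ for some $l$, we find that \eqref{eq:W} fails with
probability at most
\[
2n\exp\Big(-\frac{L\delta^2}{32\nu^2\mu}\Big)+\frac{4L}{n^3}\le\frac3n .
\]
The last inequality follows from \eqref{eq:L} and $\delta^{-2}=1280^2\log n$.
\end{proof}

\section{Proof of Lemma \ref{lem:l1}}\label{sec:l1}

To pass from \eqref{eq:l2} to \eqref{eq:l1}, we must show that the sum in \eqref{eq:l2}
is not carried by a few large values of $\|\vB_k\vv\|_2$. We measure the large values by
\[
\phi(\vv):=\Big(\sum_kp_k\big(\|\vB_k\vv\|_2-2\big)_+^2\Big)^{1/2}.
\]
This is a weighted Euclidean norm of nonnegative convex functions. It is therefore convex
in $\vv$ for fixed $\vD_g$, and convex in $\vD_g$ for fixed $\vv$. We use each property
once.

\begin{proof}[Proof of Lemma \ref{lem:l1}]
Put $\tau=2\sqrt{\log n}$, so that $K=16\tau$. Call a vector \emph{$s$-flat} if $s$ of its
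entries are $\pm s^{-1/2}$ and the others are zero, and \emph{flat} if it is $s$-flat for
some $1\le s\le n$.

\medskip\noindent\textbf{Step 1: Bound $\phi$ on flat vectors.}
Fix an $s$-flat vector $\vw$. If $\vD_g$ is changed by a matrix $\bs E$, then by the
triangle inequality and \eqref{eq:hF}, $\phi(\vw)$ changes by at most
\[
\frac1{\sqrt L}\big\|\diag(\hh)\vF\diag(\vw)\bs E\big\|_F
\le\sqrt{\frac\mu{sL}}\,\|\bs E\|_F .
\]
By Lemma \ref{lem:fixed}, $\phi(\vw)=0$ with probability greater than $1/2$, so its median
is zero. Theorem \ref{thm:tal} and \eqref{eq:L} give
\[
\PP\Big\{\phi(\vw)\ge\frac1{2\tau}\Big\}
\le C\exp\Big(-\frac{c\,sL}{16\nu^2\mu\log n}\Big)\le n^{-5s}.
\]
There are at most $(2n)^s$ vectors that are $s$-flat, and
$\sum_{s\ge1}(2n)^sn^{-5s}\le1/n$. So, with probability at least $1-2/n$, \eqref{eq:l2}
holds and $\phi(\vw)\le1/(2\tau)$ for every flat $\vw$. We work on this event.

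\medskip\noindent\textbf{Step 2: Pass to all unit vectors.}
We use the standard decomposition of a vector into level sets. Let $\va\in\mathbb R^n$,
order the moduli of its entries as $\alpha_1\ge\dots\ge\alpha_n$, and set
$\alpha_{n+1}=0$. Let $\vw_s$ be the $s$-flat vector that has the signs of $\va$ on the
first $s$ positions in this order, with zero counted as positive. Then
$\va=\sum_s\sqrt s\,(\alpha_s-\alpha_{s+1})\vw_s$. The coefficients are nonnegative, and
their sum is
\[
\sum_{s=1}^n\alpha_s\big(\sqrt s-\sqrt{s-1}\big)\le\sum_{s=1}^n\frac{\alpha_s}{\sqrt s}
\le\sqrt{1+\log n}\,\|\va\|_2\le\sqrt{2\log n}\,\|\va\|_2 .
\]
Apply this to the real and imaginary parts of a unit vector $\vv\in\CC^n$, whose norms add
up to at most $\sqrt2$. It follows that $\vv/\tau$ is a convex combination of $\bs 0$ and
of vectors $\vw$ and $\mathrm i\vw$ with $\vw$ flat. Since $\phi(\bs 0)=0$ and
$\phi(\mathrm i\vw)=\phi(\vw)$, convexity gives $\phi(\vv/\tau)\le1/(2\tau)$. Equivalently,
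\begin{equation}\label{eq:excess}
\sum_kp_k\big(\|\vB_k\vv\|_2-2\tau\big)_+^2\le\tfrac14 .
\end{equation}
Every $t\ge0$ satisfies $t^2\le4\tau t+(t-2\tau)_+^2$. By \eqref{eq:l2} and
\eqref{eq:excess},
\[
\tfrac12\le\sum_kp_k\|\vB_k\vv\|_2^2\le4\tau\sum_kp_k\|\vB_k\vv\|_2+\tfrac14 .
\]
Thus $\sum_kp_k\|\vB_k\vv\|_2\ge1/(16\tau)=1/K$ for every unit vector $\vv$, which is
\eqref{eq:l1}.
\end{proof}

\end{document}
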